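# High-precision marginal likelihood of covariance eigenvalues is #P-hard when they take three distinct values

Claude

*Autonomous unpublished manuscript*

The empirical Bayes estimation of covariance eigenvalues is based on the Gaussian likelihood integrated over the eigenvectors. This integral is a determinant for complex data, but no comparable formula is known for real data. This paper locates the obstruction. Fix any three distinct positive rationals as the population eigenvalues, and let their multiplicities and the dimension $D$ be part of the input. We prove that computing the log marginal likelihood with error $2^{-D^\delta}$ is #P-hard for every fixed $\delta>0$. Computing $t$ digits in time polynomial in $D$ and $t$ remains hard, under randomized reductions, when the data are drawn from the model and failure is allowed with probability $1/t$. The number three is sharp. With two distinct values, $t$ digits can be computed in time polynomial in $t$, the input length and the size of the exponent of the likelihood. We also prove that the exact evaluation of zonal polynomials is #P-hard. The results concern high precision and do not exclude efficient approximation to a fixed relative error.

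**Keywords:** Covariance matrix, Duplicated eigenvalues, Marginal likelihood, Zonal polynomial, Computational complexity

## I. INTRODUCTION

Inference on the eigenvalues of a covariance matrix has to deal with unknown eigenvectors, which are not even identifiable when eigenvalues are duplicated. A classical remedy is to integrate them out with the Haar measure. For $N$ Gaussian observations in dimension $D$, this gives the marginal likelihood

$$
p(S|\Lambda)\propto|\Lambda|^{-N/2}J(L,\Lambda),\qquad
J(L,\Lambda)=\int_{O(D)}\exp\Big[-\frac N2\operatorname{tr}LV\Lambda^{-1}V^T\Big]dV, \tag{1}
$$

where $L=\operatorname{diag}(\ell_1,\dots,\ell_D)$ contains the eigenvalues of the sample covariance matrix $S$, and $\Lambda$ contains the population eigenvalues. Up to elementary factors, (1) is the joint density of the eigenvalues of a real Wishart matrix [2, 3]. The same Haar model underlies recent hierarchical Bayes estimators [4].

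Shimomura and Ikeda [1] obtained a shrinkage estimator by maximizing (1), and derived its learning coefficient for $D=2$. They observed that $J$ is the normalizing constant of a generalized Bingham distribution when $\Lambda$ takes two distinct values. They asked for a method of calculating (1) in general.

For complex data such a method exists, namely the determinantal formula of Harish-Chandra, Itzykson and Zuber [5, 6]. The posterior can then also be sampled in polynomial time [7]. For real data, the available tools include zonal polynomial series [8, 9], holonomic differential equations [10], contour integrals for a single spike [11], and asymptotic expansions [12]. None of them gives a general algorithm that is polynomial in both the dimension and the number of digits. On the negative side, some monomial symmetric polynomials are hard in the algebraic model [13]. To our knowledge, no hardness result has been proved for (1) or for the evaluation of zonal polynomials.

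We show that efficient high-precision calculation stops exactly at the two-valued case noted in [1], unless every #P function can be computed in polynomial time. The difficulty of the proof is that (1) is a symmetric function of $D$ numbers, with no visible place for a graph. We continue its Taylor coefficients to negative dimensions, where they become Wishart averages. We then show that these averages contain two arbitrary skew-symmetric matrices, in which a graph can be encoded.

Several tools are borrowed. The power series lifting in Lemma 6 follows Bläser and Jindal [14], and the Pfaffian integral is de Bruijn's [15]. The last step uses exterior products of two-forms of rank four, whose hardness was shown by Ivanov [16], and the encoding of matchings by principal minors in [17]. The passage to random data follows Lipton's interpolation argument [19].

## II. PRELIMINARIES

Rational numbers are written in binary. Dimensions, multiplicities, degrees and numbers of digits are written in unary. A reduction is a polynomial-time Turing reduction. We use Valiant's theorem that counting all matchings of a bipartite graph is #P-complete [18].

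Let $B$ be a positive diagonal matrix of size $m\le D$. For a diagonal matrix $A$ of size $D$, put

$$
F(A)=\int_{O(D)}\exp\big[\operatorname{tr}AV(B\oplus0)V^T\big]dV=\sum_{d\ge0}F_d(A), \tag{2}
$$

where $F_d$ is homogeneous of degree $d$.

Let $Z_\kappa$ be the zonal polynomial of a partition $\kappa\vdash d$, normalized by $Z_\kappa(I_D)=[D]_\kappa$, where

$$
[x]_\kappa=\prod_{(i,j)\in\kappa}(x+2j-i-1).
$$

It has integer coefficients as a polynomial in the eigenvalues [21]. It is also a polynomial in the power sums $p=(p_1,\dots,p_d)$ that does not depend on the dimension, so $Z_\kappa(p)$ makes sense for any $p$. Let $h_\kappa$ be the product of the hook lengths of $2\kappa$, which divides $(2d)!$. Define

$$
R_d(p,x)=\sum_{\kappa}\frac{Z_\kappa(p)Z_\kappa(B)}{h_\kappa[x]_\kappa},\qquad
Q_d(x)=\prod_{i=1}^m\prod_{j=1}^d(x+2j-i-1), \tag{3}
$$

where $\kappa$ runs over the partitions of $d$ with at most $m$ parts. Then $Q_d(x)R_d(p,x)$ is a polynomial of degree at most $md$ in $x$ and at most $d$ in $p$.

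We use three classical identities [2; 3, Chapter 7; 20, Chapter VII]. The first is

$$
F_d(A)=2^dR_d(p,D),\qquad p_k=\operatorname{tr}A^k. \tag{4}
$$

The second is the Cauchy identity of formal power series,

$$
\det g(X)=\sum_\kappa\frac{Z_\kappa(p)Z_\kappa(X)}{h_\kappa},\qquad g(z)=\exp\sum_{k\ge1}\frac{p_kz^k}{2k}. \tag{5}
$$

The third concerns the $m\times m$ Wishart matrix $W$ with $\nu$ degrees of freedom and scale matrix $B^{-1}$. If $\kappa\vdash d$ and $\nu>2d+m-1$, then

$$
\mathbb E_\nu Z_\kappa(W^{-1})=\frac{(-1)^dZ_\kappa(B)}{[m+1-\nu]_\kappa}. \tag{6}
$$

Next we fix notation for Pfaffians. Let $\Delta(u)=\prod_{i<j}(u_j-u_i)$, and let $\mathcal P_r$ be the space of polynomials in one variable of degree at most $r$. A skew-symmetric bilinear form $\omega$ on $\mathcal P_r$ defines a linear functional on antisymmetric polynomials in $2k$ variables by

$$
\mathcal L_\omega\big[\det(f_i(u_j))\big]=\operatorname{Pf}\big(\omega(f_i,f_j)\big),\qquad f_1,\dots,f_{2k}\in\mathcal P_r.
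$$

This functional is homogeneous of degree $k$ in $\omega$. If $\omega=\sum_a\phi_a\wedge\psi_a$ for linear functionals $\phi_a,\psi_a$, expansion of the exterior power $\omega^k/k!$ gives

$$
\mathcal L_\omega=\sum_{a_1<\dots<a_k}\phi_{a_1}\otimes\psi_{a_1}\otimes\dots\otimes\phi_{a_k}\otimes\psi_{a_k}. \tag{7}
$$

For a polynomial $y$, put $w_y(u)=y(u)e^{-u^2/2}$ and

$$
\omega[y](f,g)=\frac1{\sqrt\pi}\iint\operatorname{sgn}(v-u)f(u)g(v)w_y(u)w_y(v)\,du\,dv. \tag{8}
$$

Integration in the variables $(u+v)/2$ and $(v-u)/2$ shows that $y\mapsto\omega[y]$ is a quadratic map with rational coefficients computable in polynomial time. De Bruijn's formula [15] states that, for antisymmetric $h$,

$$
\int_{u_1<\dots<u_{2k}}h(u)\prod_iw_y(u_i)\,du=\pi^{k/2}\mathcal L_{\omega[y]}[h]. \tag{9}
$$

It holds for other integrable weights as well. For an odd number of variables, the Pfaffian is bordered by the single integrals.

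## III. MAIN RESULTS

We state the results first and then derive the hardness. Proofs not given in this section are in the Appendix. The first statement is an easy consequence of the classical identities and serves to locate the boundary.

**Proposition 1.** *Let $L$ and $\Lambda$ have positive rational eigenvalues, and let $\Lambda$ take at most two distinct values. Then $\log J(L,\Lambda)$ can be computed with error $2^{-t}$ in time polynomial in the input length, $t$, and $N\operatorname{tr}L/\lambda_{\min}$.*

**Theorem 2.** *Fix rationals $0<\mu_1<\mu_2<\mu_3$ and a number $\delta>0$. The following problem is #P-hard.*

*The input consists of a diagonal matrix $\Lambda$ of size $D$ with entries in $\{\mu_1,\mu_2,\mu_3\}$, and distinct rationals $\ell_1,\dots,\ell_D\in[1/2,2]$. The output is $\log J(L,\Lambda)$ for $N=2D$, with error at most $2^{-D^\delta}$.*

The other factors in (1) are elementary, so the same holds for the log marginal likelihood and the log density of the sample eigenvalues.

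The hardness is not confined to exceptional data. In the next theorem an algorithm reads a real input by asking for rational approximations. It is *correct* at that input if its answer has the required accuracy whichever valid approximations it receives.

**Theorem 3.** *Fix $\mu_1,\mu_2,\mu_3$ as above and let $N=2D$. Suppose that an algorithm runs in time polynomial in $D$ and $t$. Suppose that, for every $\Lambda$ as in Theorem 2 and every $t$, it correctly computes $\log J(L,\Lambda)$ with error $2^{-t}$ outside a set of $L$ of probability at most $1/t$ under the model $\Lambda$. Then every #P function can be computed in randomized polynomial time with bounded error.*

**Corollary 4.** *Computing $Z_\lambda(X)$ exactly, given a partition $\lambda$ in unary and a rational diagonal matrix $X$, is #P-hard. This holds even when the nonzero parts of $\lambda$ take only two values.*

### A) Derivation of the hardness

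Put $b_j=\mu_j^{-1}-\mu_3^{-1}$, so that $b_1>b_2>0$, and let

$$
B=\operatorname{diag}(b_1I_{m_1},b_2I_{m_2}),\qquad m=m_1+m_2,
$$

with $m_1,m_2$ even. Then $\Lambda^{-1}=\mu_3^{-1}I+(B\oplus0)$.

Let $\Pi_K(u,v)$ be the homogeneous part of degree $K$ of the power series

$$
\prod_{i=1}^{m_1}\prod_{j=1}^{m_2}(1+v_j-u_i)^{1/2}.
$$

For skew forms $\omega_1,\omega_2$ on $\mathcal P_{K+m}$, define

$$
\Theta_K(\omega_1,\omega_2)=(\mathcal L_{\omega_1}\otimes\mathcal L_{\omega_2})\big[\Delta(u)\Delta(v)\Pi_K(u,v)\big], \tag{10}
$$

where the first functional acts on $u$ and the second on $v$.

**Proposition 5.** *Problem (i) below reduces to the problem of Theorem 2, problem (ii) reduces to (i), and problem (iii) reduces to (ii). In each, $m_1$ and $m_2$ are part of the input.*

*(i) Compute $R_d(p,x)$ exactly for rational $p$ and $x$ with $Q_d(x)\ne0$.*

*(ii) Compute $\mathbb E_\nu\det y(W)$ exactly for a rational polynomial $y$ and an integer $\nu\ge m(2\deg y+1)$.*

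*(iii) Compute $\Theta_K(\omega_1,\omega_2)$ exactly for arbitrary rational skew forms $\omega_1,\omega_2$.*

It remains to count the matchings of a bipartite graph with edges $1,\dots,n$ by means of (iii). We take $m_1=2n$ and $m_2=4n$.

**Removing the square root.** Let $x_1,\dots,x_{4n}$ be distinct rationals and let $M$ be a rational $2n\times4n$ matrix. Put

$$
\phi_i(f)=\sum_aM_{ia}f(1+x_a),\qquad
\omega_1=\sum_{i=1}^n\phi_{2i-1}\wedge\phi_{2i},\qquad
\omega_2(f,g)=\sum_a(fg'-f'g)(x_a).
$$

By (7), $\mathcal L_{\omega_2}$ sums over the subsets $T$ of $2n$ nodes. It places two variables at each node of $T$ and differentiates in the second one. A term survives only if every derivative falls on the vanishing factor of $\Delta(v)$, and then $\Delta(v)$ is replaced by $\Delta(x_T)^4$.

Since each node occurs twice, the square roots multiply to a polynomial of degree $4n^2$. Hence

$$
\sum_{K=0}^{4n^2}\Theta_K=\sum_{|T|=2n}\Delta(x_T)^4\,(\phi_1\otimes\dots\otimes\phi_{2n})\Big[\Delta(u)\prod_i\prod_{a\in T}(1+x_a-u_i)\Big].
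$$

The expression in brackets vanishes unless the $2n$ numbers $u_i-1$ fill the complement $T^c$. Therefore

$$
\sum_{K=0}^{4n^2}\Theta_K=\Delta(x)\sum_{|T|=2n}\operatorname{sgn}(T^c,T)\det(M_{T^c})\,\Delta(x_T)^3. \tag{11}
$$

Here $M_{T^c}$ is a column submatrix, and the sign is that of the permutation listing $T^c$ and then $T$.

Let $\Psi$ be any rational $2n\times4n$ matrix of full rank. Complete it to an invertible matrix $\widetilde\Psi$ whose last $2n$ rows are $\Psi$, and let $M$ consist of the first $2n$ rows of $(\widetilde\Psi^{-1})^T$. Jacobi's identity for complementary minors gives

$$
\det\Psi_T=\det\widetilde\Psi\cdot\operatorname{sgn}(T^c,T)\det M_{T^c}.
$$

Thus (11) lets us compute

$$
\sum_{|T|=2n}\det(\Psi_T)\,\Delta(x_T)^3. \tag{12}
$$

**Clustering the nodes.** Index the nodes lexicographically by $(e,j)$ with $1\le e\le n$ and $0\le j\le3$, and put $x_{ej}=e+\eta j$. Then (12) is a polynomial in $\eta$ of degree at most $6n^2$. We interpolate it from values in $(0,1/4)$.

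A set $T$ with $k_e$ nodes in cluster $e$ contributes a multiple of $\eta^{3\sum_e k_e(k_e-1)/2}$. Since $\sum_ek_e=2n$, the exponent is at least $3n$, with equality only if every $k_e=2$. Write $\psi_{ej}$ for the columns of $\Psi$, and identify the top exterior power of $\mathbb Q^{2n}$ with $\mathbb Q$. The coefficient of $\eta^{3n}$ is

$$
\prod_{e<e'}(e'-e)^{12}\cdot\zeta_1\wedge\dots\wedge\zeta_n,\qquad
\zeta_e=\sum_{j<k}(k-j)^3\,\psi_{ej}\wedge\psi_{ek}. \tag{13}
$$

Direct expansion gives

$$
\zeta_e=(\psi_{e0}-\psi_{e2}-8\psi_{e3})\wedge(\psi_{e1}+8\psi_{e2}+27\psi_{e3})-36\,\psi_{e2}\wedge\psi_{e3}. \tag{14}
$$

An invertible change of the four columns therefore makes $\zeta_e=\alpha_e\wedge\alpha'_e+\beta_e\wedge\beta'_e$ for any four prescribed vectors.

**Inserting the graph.** Let $P_{ee'}=1$ if the edges $e,e'$ have the same left endpoint, and $P_{ee'}=0$ otherwise. Define $P'$ in the same way for right endpoints. In $\mathbb Q^n\oplus\mathbb Q^n$, take

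$$
\alpha_e=(P\mathbf 1_e,0),\quad\alpha'_e=(0,P'\mathbf 1_e),\quad\beta_e=(\mathbf 1_e,0),\quad\beta'_e=(0,\mathbf 1_e),
$$

where $\mathbf 1_e$ is the $e$th unit vector. The last two families span the space, so $\Psi$ has full rank. Expanding the exterior product gives

$$
\zeta_1\wedge\dots\wedge\zeta_n=(-1)^{n(n-1)/2}\sum_{E\subset\{1,\dots,n\}}\det P_{EE}\det P'_{EE}. \tag{15}
$$

The principal minor $\det P_{EE}$ is one if the edges of $E$ have distinct left endpoints, and zero otherwise. The same holds for $P'$ and right endpoints. The sum in (15) is therefore the number of matchings. Together with Proposition 5, this proves Theorem 2. ∎

### B) Comparison with the tractable cases

The derivation shows where the hypotheses enter. With two population eigenvalues, $B$ is scalar and there is only one group of variables, so the Wishart average is a single Pfaffian. A third value produces two groups, coupled by the square root in (10).

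Real data are needed for a different reason. For complex data, a weight enters through its ordinary moments, which form a Hankel matrix. For real data it enters through the skew moments (8). Lemma 7 in the Appendix shows that these satisfy no polynomial relation other than skew symmetry. This is what permits the choice of $\omega_1$ and $\omega_2$ above.

## IV. DISCUSSION

The cost of high-precision evaluation of the marginal likelihood changes between two and three distinct population eigenvalues. Unless #P functions are computable in polynomial time, the three-valued case admits no determinant, Pfaffian or recursion that can be evaluated to $t$ digits in time polynomial in the input length and $t$. A general method of the kind requested in [1] must therefore give up either polynomial running time or high precision.

The result has three limits. First, all three multiplicities grow in the reduction, so it does not cover a bounded number of spikes. Second, it concerns the value of the likelihood, and we have not proved that finding its maximizer is hard. Third, it leaves room for algorithms with relative error $\varepsilon$ and running time polynomial in $1/\varepsilon$, which would suffice for many statistical purposes. We do not decide whether such algorithms exist for arbitrary real spectra.

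## APPENDIX

### Two lemmas

**Lemma 6.** *Let $\Phi$ be a rational polynomial map whose derivative at a rational point $x_0$ is surjective, and let $\Phi(x_0+z)$ be given by its list of monomials. Let $f$ be a real polynomial of degree at most $k$ on the target space, such that $f\circ\Phi$ is rational at rational points. Then evaluating $f$ at any rational point reduces to evaluating $f\circ\Phi$ at rational points.*

*Proof.* Write $\Phi(x_0+z)=v_0+\Phi'z+H(z)$, where $H$ has only terms of degree at least two. Compute a rational right inverse $R$ of $\Phi'$. For a target point $v$, the equation

$$
z=sR(v-v_0)-RH(z)
$$

determines recursively a power series $z(s)=\sum_{j\ge1}z_js^j$. It satisfies $\Phi(x_0+z(s))=v_0+s(v-v_0)$.

The coefficients have polynomial bit length. Indeed, $z_j$ is a sum over plane rooted trees with $j$ leaves in which each internal vertex has at least two children. There are fewer than $6^j$ such trees, each with fewer than $2j$ vertices. Let $q$ be a common denominator of the coefficients of the equation, and let $C\ge1$ bound the sum of their absolute values. Then $q^{2j}z_j$ is integral and $\|z_j\|_\infty\le6^jC^{2j}$.

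Let $\bar z$ be the truncation of $z$ at degree $k$. The polynomial $f(\Phi(x_0+\bar z(s)))$ has degree at most $k^2\deg\Phi$ and is found by interpolation. Its truncation at degree $k$ is $f(v_0+s(v-v_0))$. Now put $s=1$. ∎

**Lemma 7.** *For $r\ge1$, put $q(u)=\sum_{i=1}^{r+1}u^{5ri}$ and $r'=\deg q+3r$. Define $y_0$ by $w_{y_0}=(d/du)^{r+1}w_q$. Then the map $y\mapsto\omega[y]$, from $\mathcal P_{r'}$ to the skew forms on $\mathcal P_r$, has surjective derivative at $y_0$.*

*Proof.* For $0\le k\le r$, integration by parts gives

$$
Y_k(v):=\int_{-\infty}^vu^kw_{y_0}(u)\,du=\sum_{j=0}^k\frac{(-1)^jk!}{(k-j)!}\,v^{k-j}w_q^{(r-j)}(v).
$$

In particular $Y_k(+\infty)=0$. The derivative of $\omega[y](u^k,u^l)$ at $y_0$ in the direction $z$ is therefore

$$
\frac2{\sqrt\pi}\int(v^lY_k-v^kY_l)\,w_z\,dv.
$$

Suppose that a real skew matrix $(c_{kl})$ annihilates the range of the derivative, and put $c_k(v)=\sum_lc_{kl}v^l$. Then $\int(\sum_kc_kY_k)w_z=0$ for all $z\in\mathcal P_{r'}$. We have $\sum_kc_kY_k=e^{-v^2/2}\mathcal Dq$, where

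$$
\mathcal D=\sum_{k=0}^rc_k(v)\sum_{j=0}^k\frac{(-1)^jk!}{(k-j)!}\,v^{k-j}\Big(\frac d{dv}-v\Big)^{r-j}.
$$

This operator has order at most $r$ and coefficients of degree at most $3r$. We may thus take $z=\mathcal Dq$, which gives $\mathcal Dq=0$.

The polynomial $\mathcal Dv^{5ri}$ involves only degrees from $5ri-r$ to $5ri+3r$. These ranges are disjoint, so $\mathcal D$ annihilates each of the $r+1$ monomials of $q$. A nonzero operator of order at most $r$ cannot have $r+1$ independent polynomial solutions. Hence $\mathcal D=0$.

If $k$ were the largest index with $c_k\neq0$, the coefficient of $(d/dv-v)^{r-k}$ would be $(-1)^kk!\,c_k\ne0$. This is impossible, because the powers of $d/dv-v$ are linearly independent over the polynomials. Thus $(c_{kl})=0$. ∎

### Proof of Proposition 5(i)

*Step 1: from $F_d$ to $R_d$.* Let $d\ge1$ and choose any $D_0>d+m$. The map from $(a_1,\dots,a_d)$ to its first $d$ power sums has invertible derivative at $(1,\dots,d)$. By (4) and Lemma 6, for any $D\ge D_0$ and any rational $p$, the value $R_d(p,D)$ is obtained from values of $F_d$ at matrices $\operatorname{diag}(a_1,\dots,a_d,0,\dots,0)$. The rationals $a_i$ do not depend on $D$.

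We do this for $D=D_0,\dots,D_0+md$ and interpolate the polynomial $Q_d(x)R_d(p,x)$.

*Step 2: from digits to $F_d$.* By homogeneity we may assume that $A$ is integral. Let $b$ be a common denominator of $b_1,b_2$, and put $Q=b^d(2d)!\,Q_d(D)$. By (4), $QF_k(A)$ is an integer for every $k\le d$. Choose an integer $C\ge\max(1,\|A\|)\max(1,\operatorname{tr}B)$. Then $|F_k(A)|\le C^k/k!$ for all $k$.

Put $\eta=1/(16QC^{d+1})$, and suppose that $\widehat F$ approximates $F(\eta A)$ within $\eta^d/(8Q)$. For $k\le d$,

$$
\Big|\eta^{-k}\Big(\widehat F-\sum_{j<k}\eta^jF_j(A)\Big)-F_k(A)\Big|\le2\eta C^{k+1}+\frac1{8Q}\le\frac1{4Q}.
$$

Successive rounding therefore gives $F_0(A),\dots,F_d(A)$ exactly.

To obtain $\widehat F$, take $N=2D$ and $L=I-\eta A/D$. Then

$$
\log J(L,\Lambda)=-D\operatorname{tr}\Lambda^{-1}+\eta\mu_3^{-1}\operatorname{tr}A+\log F(\eta A).
$$

The entries of $L$ lie in $(1/2,2)$. Changing each by at most $\xi$ changes $\log J$ by at most $\xi D\operatorname{tr}\Lambda^{-1}$, so they can be made distinct with negligible error.

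The number of digits required is at most $\log D$ times a polynomial in the input length of problem (i). A polynomially large choice of $D_0$ makes it less than $D^\delta$. ∎

### Proof of Proposition 5(ii)

We may assume that $y$ is monic of degree $k$. Put $g(z)=z^ky(1/z)$, so that $g(0)=1$, and compute $p_1,\dots,p_{km}$ from $\log g$ as in (5).

Multiplying the Wishart density by $|W|^k$ raises its degrees of freedom by $2k$. Since $\det g(X)$ has degree at most $km$, identities (5) and (6) give

$$
\mathbb E_\nu\det y(W)=|B|^{-k}\prod_{i=1}^m\prod_{j=0}^{k-1}(\nu-i+1+2j)\cdot\sum_{d=0}^{km}(-1)^dR_d(p,\,m+1-\nu-2k).
$$

The assumption on $\nu$ ensures that (6) applies and that no $Q_d$ vanishes at this argument. ∎

### Proof of Proposition 5(iii)

Put $c_j=1/b_j$, so that $c_1<c_2$, and put $\theta_j=c_j/(c_2-c_1)$. Let $r=K+m$, let $r'$ be as in Lemma 7, and let $y_1,y_2\in\mathcal P_{r'}$ be rational.

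For $\epsilon$ the reciprocal of a large integer, take $\nu=m+1+2\epsilon^{-2}$ and $X=\epsilon^2W/2$. The density of $X$ is proportional to

$$
\exp\big[\epsilon^{-2}(\log|X|-\operatorname{tr}BX)\big].
$$

Write its increasingly ordered eigenvalues as

$$
x_i=c_1(1+\epsilon u_i)\quad(i\le m_1),\qquad x'_j=c_2(1+\epsilon v_j)\quad(j\le m_2).
$$

*Step 1: a test polynomial.* Define $\rho$ by

$$
\exp\big[\epsilon^{-2}(\log(1+\epsilon u)-\epsilon u)\big]=e^{-u^2/2}\rho(\epsilon,u).
$$

Let $\bar\rho$ be the Taylor polynomial of $1/\rho$ of order $K$ in $\epsilon$. It has rational coefficients and degree at most $3K$ in $u$.

Put $k_0=r'+4K+1$ and

$$
\chi_1(x)=\Big[1-\Big(\frac{x-c_1}{c_2-c_1}\Big)^{k_0}\Big]^{k_0},\qquad\chi_2=1-\chi_1.
$$

Then $\chi_j-1$ vanishes to order $k_0$ at $c_j$, and $\chi_j$ vanishes to order $k_0$ at the other point. Define

$$
y_\epsilon(x)=\sum_{j=1}^2\chi_j(x)\,y_j\Big(\frac{x-c_j}{\epsilon c_j}\Big)\,\bar\rho\Big(\epsilon,\frac{x-c_j}{\epsilon c_j}\Big).
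$$

By the choice of $k_0$,

$$
y_\epsilon\big(c_j(1+\epsilon u)\big)-y_j(u)\bar\rho(\epsilon,u)\in\epsilon^{K+1}\mathbb Q[\epsilon,u]. \tag{A.1}
$$

A moment of order $k$ of the entries of $W$ is a polynomial of degree at most $k$ in $\nu$, since $W$ is a sum of $\nu$ independent, identically distributed matrices. Hence $\mathbb E\det y_\epsilon(X)$ is a Laurent polynomial in $\epsilon$ whose exponents are polynomially bounded. Problem (ii) and interpolation give its coefficients exactly. Denote the coefficient of $\epsilon^K$ by $\Gamma(y_1,y_2)$.

*Step 2: identification of the coefficient.* We let $\epsilon\to0$ with everything else fixed. The asymptotic expansion only identifies a number already computed in Step 1, so its constants may depend on the instance.

All moments of $(X-B^{-1})/\epsilon$ stay bounded. By Weyl's inequality, so do those of $u$ and $v$. The second moment of $\det y_\epsilon(X)$ grows at most polynomially in $1/\epsilon$. We may therefore restrict to the region $|u_i|,|v_j|\le\epsilon^{-1/4}$, with an error smaller than every power of $\epsilon$.

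The eigenvalue density is proportional to

$$
\Delta(x)\Delta(x')\prod_{i,j}(x'_j-x_i)\cdot|\Xi|^{\epsilon^{-2}}e^{-\epsilon^{-2}b_2\operatorname{tr}\Xi}\int e^{-\epsilon^{-2}(b_1-b_2)\operatorname{tr}P\Xi}\,dP,
$$

where $\Xi=\operatorname{diag}(x,x')$ and $P$ is a uniformly distributed orthogonal projection of rank $m_1$.

For $\Xi$ near $B^{-1}$, the function $\operatorname{tr}P\Xi$ has a unique minimum, at the projection onto the first $m_1$ coordinates. If $P$ projects onto the graph of an $m_2\times m_1$ matrix $Y$, then

$$
\operatorname{tr}P\Xi=\sum_ix_i+\sum_{i,j}(x'_j-x_i)Y_{ji}^2+O(\|Y\|^4).
$$

The minimum is thus nondegenerate. Laplace's method [22, Theorem 7.7.5] gives an expansion to all orders in $\epsilon^2$, uniformly for $\Xi$ near $B^{-1}$, with coefficients smooth in $\Xi$. Its leading amplitude is proportional to $\prod_{i,j}(x'_j-x_i)^{-1/2}$.

Consequently the density of the ordered variables $(u,v)$ in our region is

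$$
C(\epsilon)\,\Delta(u)\Delta(v)\,H(\epsilon,\epsilon u,\epsilon v)\prod_ie^{-u_i^2/2}\rho(\epsilon,u_i)\prod_je^{-v_j^2/2}\rho(\epsilon,v_j). \tag{A.2}
$$

Here $H$ has an asymptotic power series at the origin in all its arguments and is symmetric within each group of variables. Moreover,

$$
H(0,u,v)=\prod_{i,j}(1+\theta_2v_j-\theta_1u_i)^{1/2}. \tag{A.3}
$$

In our region $\epsilon u_i^3$ and $\epsilon v_j^3$ tend to zero uniformly. Every Taylor remainder in (A.2) is therefore bounded by the corresponding power of $\epsilon$ times a polynomial times the Gaussian weight. Termwise integration is justified.

Since the total mass is one, $C(\epsilon)$ has an asymptotic power series. By (9), its constant term is $C(0)=\pi^{-m/4}\gamma$, where

$$
\gamma^{-1}=\mathcal L_{\omega[1]}[\Delta(u)]\,\mathcal L_{\omega[1]}[\Delta(v)]
$$

is a product of two positive rational Pfaffians.

Let $G$ be the formal power series of $C(\epsilon)H(\epsilon,u,v)/C(0)$, and let $G_K$ be its homogeneous part of total degree $K$. These do not depend on $y_1,y_2$. By (A.1), multiplication by $y_\epsilon$ replaces each factor $\rho$ in (A.2) by $y_1$ or $y_2$, with an error of order $\epsilon^{K+1}$. Formula (9) and uniqueness of asymptotic expansions now give $\Gamma(y_1,y_2)=f(\omega[y_1],\omega[y_2])$, where

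$$
f(\omega_1,\omega_2)=\gamma\,(\mathcal L_{\omega_1}\otimes\mathcal L_{\omega_2})\big[\Delta(u)\Delta(v)G_K(1,u,v)\big]. \tag{A.4}
$$

*Step 3: arbitrary forms.* The function $f$ is a polynomial of degree at most $m/2$ in a pair of skew forms on $\mathcal P_r$. By Lemmas 6 and 7, we can evaluate it at any rational pair.

Given $\omega_1,\omega_2$, define

$$
\omega_j^\sigma(u^k,u^l)=(\sigma/\theta_j)^{k+l}\,\omega_j(u^k,u^l).
$$

Using these forms in (A.4) amounts to replacing $(u,v)$ by $(\sigma u/\theta_1,\sigma v/\theta_2)$. The part of $G_K(1,u,v)$ of degree $K$ is $G_K(0,u,v)$, which is given by (A.3).

Put $e_j=m_j(m_j-1)/2$. It follows that $f(\omega_1^\sigma,\omega_2^\sigma)$ is a polynomial in $\sigma$ of degree at most $K+e_1+e_2$, whose coefficient of $\sigma^{K+e_1+e_2}$ is

$$
\gamma\,\theta_1^{-e_1}\theta_2^{-e_2}\,\Theta_K(\omega_1,\omega_2).
$$

One more interpolation gives $\Theta_K$. ∎

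### Proof of Proposition 1

The case of one value is elementary. Otherwise let $\mu_1<\mu_2$ be the values, and let $m$ be the multiplicity of $\mu_1$. Put $B=bI_m$ with $b=\mu_1^{-1}-\mu_2^{-1}$, and $A=-NL/2$. Then $J=e^{\operatorname{tr}A/\mu_2}F(A)$.

With $C=N\operatorname{tr}L/\mu_1$, we have $F(A)\ge e^{-C}$ and $|F_d(A)|\le C^d/d!$. It therefore suffices to compute $F_d(A)$ for $d=O(C+t)$.

Let $g$ be the truncation of $\det(I-zA)^{-1/2}$ at degree $d$, and let $\nu=m+1+2k$ with $k\ge d$. By (5) and (6), the coefficient of $s^d$ in $\mathbb E_\nu\det g(-sW^{-1})$ is $R_d(p,-2k)$.

Since $B$ is scalar, the eigenvalues of $W$ have density proportional to $|\Delta(u)|\prod_iu_i^ke^{-bu_i/2}$. By de Bruijn's formula, the expectation is a ratio of Pfaffians of order at most $m+1$. Their entries are integrals of polynomials against $e^{-b(u+v)/2}$ over $0<u<v$, or against $e^{-bu/2}$ over $u>0$. For rational $s$ these are rational and computable in polynomial time, and so are the Pfaffians.

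We interpolate first in $s$ and then in $k=d,\dots,d+md$. This gives the polynomial $Q_d(x)R_d(p,x)$, and (4) gives $F_d(A)$. ∎

### Proof of Theorem 3

Let $\ell^*\in[1/2,2]^D$ be an input of Theorem 2, in decreasing order, for which $t^*$ digits are wanted. Constants below depend only on $\mu_1,\mu_2,\mu_3$.

Draw the ordered sample eigenvalues $\ell$ from the model. Outside an event of probability $1/20$, any polynomial number of their digits can be generated from random bits in polynomial time. Put $\ell(s)=(1-s)\ell+s\ell^*$.

The density of $\ell$ is [2, 3]

$$
q(\ell)\propto\prod_i\ell_i^{(N-D-1)/2}\prod_{i<j}(\ell_i-\ell_j)\,J(\ell,\Lambda).
$$

Every coordinate and every gap of $\ell(s)$ is at least $1-s$ times that of $\ell$. Also $J(\ell(s),\Lambda)\ge e^{-sN\operatorname{tr}\Lambda^{-1}}J(\ell,\Lambda)$. Including the Jacobian, the density of $\ell(s)$ is at most

$$
(1-s)^{-ND/2}e^{sN\operatorname{tr}\Lambda^{-1}}q\le2q
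$$

for $s\le s_0=c/D^2$, where $c$ is a small positive rational. For such $s$, the algorithm fails at $\ell(s)$ with probability at most $2/t$.

Let $f(s)=J(\ell(s),\Lambda)$. By Markov's inequality, $\sum_i\ell_i\le20\operatorname{tr}\Lambda$ with probability at least $19/20$. On this event, differentiation under the integral gives

$$
0<f\le1,\qquad\sup_{[0,1]}|f^{(k)}|\le(CD^2)^k,\qquad f(1)\ge e^{-CD^2}.
$$

Run the algorithm at $s=js_0/k$ for $j=1,\dots,k$, and extrapolate $f$ to $s=1$ by Lagrange interpolation. If all answers are correct, the error is at most

$$
\frac{(CD^2)^k}{k!}+4k\,(k/s_0)^k\,2^{-t}.
$$

Take $k=C'(D^2+t^*)$ and $t=C''k^2$ with sufficiently large integer constants. This gives $\log f(1)$ within $2^{-t^*}$. The total failure probability is at most $1/10+2k/t\le1/5$.

The median of independent repetitions makes this probability exponentially small. We can thus answer every query in the reduction of Theorem 2. ∎

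### Proof of Corollary 4

The binomial formula [23] states that

$$
\frac{Z_\lambda(I+zA)}{Z_\lambda(I)}=\sum_\kappa\binom\lambda\kappa z^{|\kappa|}\frac{Z_\kappa(A)}{[D]_\kappa}.
$$

For $\kappa\vdash d$, the coefficient $\binom\lambda\kappa$ is a polynomial of degree $d$ in the parts of $\lambda$, with highest homogeneous part $2^dZ_\kappa(\operatorname{diag}\lambda)/h_\kappa$.

Take $b_1=2$ and $b_2=1$. For a positive integer $s$, let $\lambda$ have $m_1$ parts equal to $2s$ and $m_2$ parts equal to $s$. By (4), the coefficient of $z^d$ above is a polynomial of degree at most $d$ in $s$, whose coefficient of $s^d$ is $F_d(A)$.

Interpolation in $z$ and then in $s=1,\dots,d+1$ therefore gives $F_d(A)$ from values of zonal polynomials. Step 1 of the proof of Proposition 5(i) then solves problem (i), and the rest of the reduction applies unchanged. ∎
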